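\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[margin=.9in]{geometry}

\newcommand{\DTT}{\mathrm{DTT}}
\newcommand{\QTT}{\mathrm{QTT}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Efficient and Rate-Optimal Estimation of Distribution Treatment Effects on the Treated under Staggered Adoption}
\author{Claude}
\date{Autonomous unpublished manuscript}

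\begin{document}
\maketitle

\begin{abstract}
\noindent Under staggered adoption, distributional parallel trends restricts the data at every outcome threshold, yet the available estimators treat thresholds one at a time. This paper strengthens the weak convergence theorem of Djuazon and Tsyawo to an optimal one. It derives the semiparametric efficiency bound for the distribution treatment effect on the treated and constructs an estimator that attains it as a process, with a valid bootstrap. Outcomes may be discrete, mixed or continuous, and the data may be panels or repeated cross-sections. The best threshold-by-threshold estimator can have a variance that exceeds the bound by an arbitrarily large factor. The limit theory extends to the whole support when chains of untreated cells overlap with the counterfactual distribution at an exponent above one half. The minimax rate is determined for every exponent, and chains can deliver the parametric rate where two-by-two comparisons break down.
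\end{abstract}

\section{Introduction}

Policy evaluations often ask how a treatment moves an entire outcome distribution, and the outcome may be a count, a censored amount, or a wage with mass points. Distributional Difference-in-Differences (DiD) answers such questions by imposing parallel trends, threshold by threshold, on a transformation $\Phi^{-1}$ of the distribution functions (DFs) of untreated outcomes. With several cohorts and periods, this says much more than identification requires: it places a possibly infinite family of equalities on the observed DFs. This paper asks how precisely the distribution treatment effect on the treated (DTT) can be estimated once all of them are used.

The closest work is Djuazon and Tsyawo \cite{DT}, henceforth DT. Their main theorem (Theorem 2, with the bootstrap in Theorem 3) gives a Gaussian process limit for plug-in estimators of the counterfactual DF and of DTT, under staggered adoption and a general sampling scheme. Each estimator compares two cohorts over two periods at one threshold. The surplus comparisons are averaged or used in a specification test, and no optimality is claimed. For the normal and logistic links, their Assumption 5 also keeps all DFs away from zero and one.

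Fern\'andez-Val, Meier, van Vuuren and Vella \cite{FMVV} study the two-by-two version of the model with covariates, and restrict the tails parametrically. Kim and Wooldridge \cite{KW} treat the identity link. For \emph{mean} effects, Marcus and Sant'Anna \cite{MS} exploit over-identification by GMM, and Chen, Sant'Anna and Xie \cite{CSX} derive and attain efficiency bounds. Carrying those methods over to the indicator of a threshold would use only the restrictions at that threshold, which turns out not to be enough.

This paper makes three contributions.
\begin{enumerate}[(i)]
\item It constructs an estimator of the DTT process with a Gaussian limit and a valid bootstrap (Theorems \ref{thm:clt} and \ref{thm:boot}). Each limit in DT's theorem equals this one plus independent noise. No smoothness is required of the outcome distribution, and dependence within units is unrestricted.
\item Under a non-degeneracy condition, it characterises the tangent set of the model and shows that no regular estimator does better (Theorem \ref{thm:eff}). The gain over the best threshold-by-threshold estimator is strict in ordinary repeated cross-sections and can be unbounded in panels (Proposition \ref{prop:gain}).
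\item It shows that over-identification also matters for \emph{rates}. DT's lower bound on the DFs is replaced by an overlap condition on chains of untreated cells, which admits the whole support. The minimax rate is found for every overlap exponent and every staggered design (Theorem \ref{thm:rate}), and the range of exponents in (i) cannot be enlarged.
\end{enumerate}

Operationally, the units are reweighted once, so that the sample comes closer to satisfying the restrictions at all thresholds. The reweighted DFs are then combined along chains of untreated cells. Several ingredients are borrowed. The reweighting is calibration \cite{DS,BN}, regularised as in GMM with a continuum of moments \cite{CF}. The relation between over-identification and efficiency is developed in general in \cite{CS}, and efficient estimation of scalar functionals under known or equal marginals in \cite{BRW,PS}. Chaining of mean comparisons appears in \cite{BBD}. The critical exponent one half comes from the theory of weighted empirical processes \cite{OR,Ja}, and related overlap phenomena arise for inverse weighting \cite{KT} and changes-in-changes \cite{CDLM}. The work here lies in proving tightness after an infinite-dimensional projection, in building submodels that meet all the non-linear restrictions exactly, and in linearising the chain formula uniformly into the tails.

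Section \ref{sec:model} sets out the model. Section \ref{sec:asy} gives the estimator and its limit theory, Section \ref{sec:opt} the lower bounds, and Section \ref{sec:con} concludes. All proofs are in the supplementary material.

\section{The Model}\label{sec:model}

This section restates the model of DT in terms of cohort--period cells and records the identification formula used below.

\subsection{Setup}

Periods are $\nu\in[-\T:T]=\{-\T,\dots,0,\dots,T\}$. A unit's cohort $G\in\mathcal G\subseteq\{1,\dots,T,\infty\}$ is the period from which it is treated. A never-treated cohort $\infty$ is assumed to exist; otherwise, drop the periods from the last adoption date onwards and relabel the last cohort. Outcomes are real-valued, with $Y_\nu$ the realised outcome and $Y_\nu(0),Y_\nu(1)$ the potential outcomes.

A \emph{cell} is a pair $e=(h,\nu)$ of a cohort and a period, and $\cE=\{(h,\nu):\nu<h\}$ is the set of untreated cells. Let $F_e$ and $F^0_e$ be the DFs of $Y_\nu$ and $Y_\nu(0)$ given $G=h$, and let $\mathbf F=(F_e)_{e\in\cE}$. The thresholds of interest form a non-empty Borel set $\Y\subseteq\mathbb R$, which need not be compact.

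\subsection{Parameters of interest}

Fix a treated cell $(g,t)$, $g\le t$, and write $F=F^0_{gt}$ for its counterfactual DF. The distribution and quantile effects are
\[
\DTT(y)=F_{gt}(y)-F(y),\qquad \QTT(\tau)=F_{gt}^{\leftarrow}(\tau)-F^{\leftarrow}(\tau),
\]
where $F^{\leftarrow}(\tau)=\inf\{y:F(y)\ge\tau\}$.

\subsection{Identification}

Let $\Phi$ be a known, continuous and strictly increasing DF on $\mathbb R$.

\begin{assumption}[Distributional Parallel Trends]\label{a:pt}
For each $y\in\Y$ there are real numbers $\beta_h(y),\gamma_\nu(y)$ such that $F^0_{h\nu}(y)=\Phi(\beta_h(y)+\gamma_\nu(y))$ for every cell.
\end{assumption}

\begin{assumption}[Distributional No-Anticipation]\label{a:na}
$F_e=F_e^0$ on $\Y$ for every $e\in\cE$.
\end{assumption}

\noindent These are Assumptions 1 and 2 of DT. Their pairwise form of parallel trends is equivalent to the additive form, as one sees by comparing each cohort with the never-treated.

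Regard $\cE$ as the edge set of a bipartite graph on cohorts and periods. A \emph{chain} $J$ is a simple path from cohort $g$ to period $t$. Give its successive edges the signs $\sigma_{Je}=+1,-1,\dots,+1$, and put $\sigma_{Je}=0$ for $e\notin J$. The indices telescope, so every chain satisfies
\begin{equation}\label{eq:chain}
F(y)=\Phi\Big(\sum_{e\in J}\sigma_{Je}\Phi^{-1}(F_e(y))\Big),\qquad y\in\Y .
\end{equation}
The chains with three edges give Theorem 1 of DT.

A chain is only as informative as its most extreme cell. Let $v(z)=z(1-z)$, and for $u\in[0,1]^{\cE}$ define
\[
m_J(u)=\min_{e\in J}v(u_e),\qquad m(u)=\max_Jm_J(u),\qquad w_J(u)=\frac{m_J(u)}{\sum_{J'}m_{J'}(u)} .
\]
The \emph{chain map} is
\begin{equation}\label{eq:Lambda}
\Lambda(u)=\sum_{J:\,m_J(u)>0}w_J(u)\,\Phi\Big(\sum_{e\in J}\sigma_{Je}\Phi^{-1}(u_e)\Big)\quad\text{if }m(u)>0,
\end{equation}
and $\Lambda(u)=\ind{\min_eu_e>0}$ if $m(u)=0$. By \eqref{eq:chain}, $F=\Lambda(\mathbf F)$ on $\Y$. Without an argument, $m_J$, $m$ and $w_J$ are evaluated at $\mathbf F(y)$.

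\section{Asymptotic Theory}\label{sec:asy}

\subsection{Sampling}

Let $S_\nu$ indicate that a unit is observed in period $\nu$, and let $S=(S_\nu)_\nu$. The record of a unit is $W=(G,S,(S_\nu Y_\nu)_\nu)$, with law $P$. For $e=(h,\nu)$ put $D_e=S_\nu\ind{G=h}$, $Y_e=Y_\nu$ and $p_e=\E D_e$. Also put $p_h=\Prob(G=h)$ and $\pi_\nu=\E S_\nu$.

\begin{assumption}[Random Sampling]\label{a:samp}
$W_1,\dots,W_N$ are i.i.d. For each $\nu$, $S_\nu$ is independent of $(Y_\nu(0),Y_\nu(1),G)$. All $p_e$ are positive.
\end{assumption}

\noindent This combines Assumptions 3 and 4 of DT, so panels of any kind and repeated cross-sections are covered. Below, $\Prob_N$ is the empirical measure, $\GG_N=\sqrt N(\Prob_N-P)$, and $Pf=\E f(W)$.

\subsection{Estimation}

Let $\widehat F_e$ be the empirical DF of the outcomes observed in cell $e$. Its influence function is
\[
\psi_{e,y}(W)=D_e\big(\ind{Y_e\le y}-F_e(y)\big)/p_e .
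\]
The \emph{chain estimator} is $\widehat F=\Lambda(\widehat{\mathbf F})$. It has no tuning parameter, and its influence function is
\[
\Psi_y=\sum_{e\in\cE}a_e(y)\psi_{e,y},\qquad a_e=\frac{q(F)}{q(F_e)}\sum_Jw_J\sigma_{Je},\qquad q=\Phi'\circ\Phi^{-1}.
\]

The efficient estimator applies $\Lambda$ to reweighted DFs. Each $(h,\nu)\in\cE$ with $h\ne\infty$ and $\nu\neq0$ defines a rectangle $R=\{(h,\nu),(h,0),(\infty,\nu),(\infty,0)\}$ and a function
\[
\zeta_R(u)=\prod_{e\in R}\{4v(u_e)\}^3\cdot\big\{\Phi^{-1}(u_{h\nu})-\Phi^{-1}(u_{h0})-\Phi^{-1}(u_{\infty\nu})+\Phi^{-1}(u_{\infty0})\big\},
\]
set to zero when the product vanishes. Assumptions \ref{a:pt}--\ref{a:samp} imply
\begin{equation}\label{eq:restr}
\zeta_R(\mathbf F(y))=0\quad\text{for all $R$ and }y\in\Y,\qquad p_{h\nu}-p_h\pi_\nu=0\quad\text{for all cells}.
\end{equation}

Choose a probability measure $\mu$ on $\Y$ with $\mu([y,y+\delta))>0$ for all $y\in\Y$ and $\delta>0$. Positive masses will do when $\Y$ is countable. When $\Y$ is an interval, one may take a positive density, plus an atom at $\max\Y$ if that exists. Let $\mathcal H$ be the Hilbert space with one $L^2(\mu)$ coordinate per rectangle and one real coordinate per cell. Let $\widehat Z\in\mathcal H$ collect the sample versions of the left-hand sides of \eqref{eq:restr}. Its influence function $\rho(W)\in\mathcal H$ has coordinates
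\[
\rho_{R,y}=\sum_{e\in R}\partial_e\zeta_R(\mathbf F(y))\,\psi_{e,y},\qquad \rho_{h\nu}=(\ind{G=h}-p_h)(S_\nu-\pi_\nu).
\]
Let $\widehat\rho$ be the plug-in version of $\rho$ and $\widehat K=\Prob_N(\widehat\rho\otimes\widehat\rho)$. For a penalty $\lambda=\lambda_N>0$, give unit $j$ the weight
\begin{equation}\label{eq:weights}
\omega_j=1-\big\langle\widehat\rho(W_j),(\widehat K+\lambda)^{-1}\widehat Z\big\rangle .
\end{equation}
Since $\widehat K$ has rank at most $N$, this is a finite linear system. If some weight is not positive, an event of vanishing probability, set all weights to one. The \emph{calibrated estimators} are, for every cell $e$,
\[
\widetilde F_e(y)=\frac{\sum_j\omega_jD_{je}\ind{Y_{je}\le y}}{\sum_j\omega_jD_{je}},\qquad \widetilde F=\Lambda(\widetilde{\mathbf F}),\qquad \widetilde\DTT=\widetilde F_{gt}-\widetilde F .
\]
The same weights serve all thresholds and all target cells.

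\subsection{Weak Convergence}

Two regularity conditions are needed. Write $\ell(z)=1+\log(1/z)$, and $a\asymp b$ when $a/b$ is bounded away from zero and infinity.

\begin{assumption}[Link]\label{a:link}
$\Phi$ is twice continuously differentiable with $\phi=\Phi'>0$, and $v|q'|/q$ is bounded on $(0,1)$. For some $\kappa_0,\kappa_1\in[0,1]$, $q(z)\asymp z\ell(z)^{\kappa_0}$ and $q(1-z)\asymp z\ell(z)^{\kappa_1}$ on $(0,1/2]$.
\end{assumption}

\noindent The logistic, normal and complementary log-log links qualify, with $(\kappa_0,\kappa_1)$ equal to $(0,0)$, $(1/2,1/2)$ and $(0,1)$.

\begin{assumption}[Chain Overlap]\label{a:ov}
For some $L<\infty$ and $\theta\in(1/2,1]$,
\begin{equation}\label{eq:ov}
v(F(y))\le L\,m(\mathbf F(y))^{\theta}\qquad\text{for all }y\in\Y .
\end{equation}
\end{assumption}

\noindent For these links, Assumption 5 of DT bounds $m$ away from zero, and so implies \eqref{eq:ov} with $\theta=1$. When the untreated DFs stay away from zero and one, any twice continuously differentiable link with $\phi>0$ is covered, because its tails can be altered without affecting the model. Condition \eqref{eq:ov} also allows $\Y$ to be the whole range $\{0<F<1\}$. It asks for only one adequate chain at each threshold, and that chain need not be known.

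\begin{example}[Bounded index differences]
In the location-shift, ordered and censored count models of DT (their Examples 4--6), the indices $\Phi^{-1}(F^0_e)$ differ by constants. With the normal or logistic link, \eqref{eq:ov} then holds on the whole range for every $\theta<1$.
\end{example}

\begin{example}[A long chain is needed]\label{ex:long}
Take cohorts $\{1,2,\infty\}$, periods $\{0,1,2\}$ and target $(1,2)$. Let untreated outcomes be exponential with hazard $(3/2)^{\ind{h=\infty}+\ind{\nu=0}}$. Assumption \ref{a:pt} holds on $(0,\infty)$ with the complementary log-log link.

The only two-by-two comparison uses cell $(\infty,0)$, whose hazard is $9/4$. With probability bounded away from zero, this cell has no observation above $y_N=(4/9)\log N$ while the other two cells do. The two-by-two formula then returns $\Phi(-\infty)=0$, although $F(y_N)=1-N^{-4/9}$. Resetting the estimate to one still leaves an error of $N^{-4/9}$.

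The chain $(1,0),(2,0),(2,1),(\infty,1),(\infty,2)$ has hazards at most $3/2$. Hence \eqref{eq:ov} holds with $\theta=2/3$, and the next theorem gives the rate $N^{-1/2}$.
\end{example}

Let $\cR$ be the closed linear span in $L^2(P)$ of all $\rho_{R,y}$, $y\in\Y$, and all $\rho_{h\nu}$. Let $\Pi$ be the orthogonal projection onto $\cR$ and $f^\perp=f-\Pi f$. Let $\GG$ be the centred Gaussian process on mean-zero functions with covariance $\E[\GG f\,\GG f']=Pff'$.

\begin{theorem}[Weak Convergence]\label{thm:clt}
Let Assumptions \ref{a:pt}--\ref{a:ov} hold, and let $\lambda_N\to0$ with $N^{1/10}\lambda_N\to\infty$. Then, jointly,
\begin{enumerate}[(a)]
\item $\sqrt N(\widetilde F_{gt}-F_{gt})\rightsquigarrow(\GG\psi_{gt,y}^\perp)_y$ in $\ell^\infty(\mathbb R)$;
\item $\sqrt N(\widetilde F-F)\rightsquigarrow(\GG\Psi_y^\perp)_y$ in $\ell^\infty(\Y)$; and
\item $\sqrt N(\widetilde\DTT-\DTT)\rightsquigarrow\mathbb H:=\big(\GG(\psi_{gt,y}-\Psi_y)^\perp\big)_y$ in $\ell^\infty(\Y)$.
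\end{enumerate}
The limits are tight and do not depend on $\mu$ or $\lambda_N$. At each threshold, the estimators are asymptotically linear with the displayed influence functions.
\end{theorem}

\noindent The convergence is also joint over all target cells that satisfy Assumption \ref{a:ov}, so it passes to fixed convex combinations over cohorts or event times. The next result compares the limits with those of DT.

\begin{corollary}[Dominance]\label{cor:dom}
Suppose in addition that Assumption 5 of DT holds. For every control cohort and base period, each limit in Theorem 2 of DT is the corresponding limit in Theorem \ref{thm:clt} plus an independent centred Gaussian process. The same is true for fixed convex averages over control cohorts and base periods. Moreover, the calibrated estimators are asymptotically independent of DT's over-identification test statistics.
\end{corollary}

\noindent This is the familiar Hausman decomposition. Its last part means that, when the model holds, reporting the calibrated estimates only after passing DT's test does not distort their limit law.

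\subsection{Bootstrap Validity}

Draw $N$ units with replacement and recompute all estimators, including the weights \eqref{eq:weights}. Mark the results with a star. No recentring of the restrictions is needed.

\begin{theorem}[Bootstrap Validity]\label{thm:boot}
Under the conditions of Theorem \ref{thm:clt}, the conditional law of $\sqrt N(\widetilde F^*_{gt}-\widetilde F_{gt},\,\widetilde F^*-\widetilde F,\,\widetilde\DTT{}^*-\widetilde\DTT)$ given the data converges weakly, in probability, to the joint limit in Theorem \ref{thm:clt}.
\end{theorem}

Uniform bands follow from bootstrap quantiles of the supremum norm, provided the limit is not identically zero. Suppose further that, outside $\Y$, the DFs $F$ and $F_e$, $e\in\cE$, are all zero or all one. Then $\widetilde F$ is exact there and the bands cover the DFs on the whole line. Band inversion \cite{CFMW} then gives simultaneous bands for $\QTT(\tau)$ over all $\tau\in(0,1)$, whatever the type of outcome.

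\section{Optimality}\label{sec:opt}

\subsection{The Efficiency Bound}

Let $\mathcal M$ be the set of laws of $W$ compatible with Assumptions \ref{a:pt}--\ref{a:samp}, for the given $\Phi$ and $\Y$. A path $P_\varepsilon$, $\varepsilon\downarrow0$, has \emph{score} $\eta$ if
\[
\int\big\{\varepsilon^{-1}(\sqrt{dP_\varepsilon}-\sqrt{dP})-\tfrac12\eta\sqrt{dP}\big\}^2\to0 .
\]
The tangent set consists of the scores of paths in $\mathcal M$. An estimator of a finite vector is \emph{regular} if $\sqrt N$ times its error has one and the same limit law under $P_{1/\sqrt N}$ for all such paths. The following condition is used only for the lower bound.

\begin{assumption}[Non-Degeneracy]\label{a:nd}
(a) $\Y$ is an interval, possibly a single point. (b) $F_e\ll F_c^0$ for all $e\in\cE$ and all treated cells $c$. (c) For some $c_1>0$ and all $f_e\in L^2(F_e)$,
\[
\E\,\Var\Big(\sum_{e\in\cE}D_ef_e(Y_e)\,\Big|\,G,S\Big)\ge c_1\sum_{e\in\cE}\Var_{F_e}(f_e).
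\]
\end{assumption}

\noindent For a discrete outcome, (a) corresponds to a run of consecutive support points, and (b) holds under a common support. Part (c) always holds in repeated cross-sections. It holds in unbalanced panels when $S$ is independent of cohort and outcomes and $\E[SS']$ is non-singular. It holds in balanced panels when, in each cohort, the joint law of the outcomes dominates a positive multiple of the product of its marginals.

\begin{theorem}[Efficiency]\label{thm:eff}
Let Assumptions \ref{a:pt}--\ref{a:link} and \ref{a:nd} hold.
\begin{enumerate}[(a)]
\item The tangent set of $\mathcal M$ at $P$ is $\{\eta\in L^2(P):P\eta=0,\ \eta\perp\cR\}$.
\item The efficient influence functions of $F_{gt}(y)$, $F(y)$ and $\DTT(y)$ are $\psi_{gt,y}^\perp$, $\Psi_y^\perp$ and their difference. At any finite set of thresholds, the limit law of any regular estimator is the convolution of the corresponding Gaussian law in Theorem \ref{thm:clt} with some probability measure.
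\item Under the conditions of Theorem \ref{thm:clt}, the calibrated estimators are regular, and hence efficient. If another estimator of DTT is regular at every finite set of thresholds and has a tight limit $\mathbb Z$ in $\ell^\infty(\Y)$, then $\Prob(\|\mathbb Z\|_\infty\le z)\le\Prob(\|\mathbb H\|_\infty\le z)$ for all $z$.
\end{enumerate}
\end{theorem}

One might hope to reach the bound by weighting DT's comparisons optimally at each threshold. Let $V(y,\Y)=\E\,\mathbb H(y)^2$. Then $V(y,\{y\})$ is the bound when parallel trends is imposed at $y$ alone. It is a lower bound on the variance of every such weighting.

\begin{proposition}[Information across Thresholds]\label{prop:gain}
Take cohorts $\{1,\infty\}$, periods $\{-1,0,1\}$ and the logistic link.
\begin{enumerate}[(a)]
\item Consider repeated cross-sections in which all $F_e$, $e\in\cE$, tend to zero along a sequence in $\Y$. Then $V(y,\Y)<V(y,\{y\})$ at every $y\in\Y$ with $F_{\infty,-1}(y)\ne F_{\infty,0}(y)$.
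\item For each $\delta\in(0,1)$ there is a balanced panel, with equal cohort shares and outcomes uniform on $\{0,1,2\}$ in every cell, that satisfies Assumptions \ref{a:pt}--\ref{a:nd} on $\Y=[0,1]$ and has
\[
V(0,\{0\})=2-2\delta/3,\qquad V(0,\Y)\le8\delta/3 .
\]
\end{enumerate}
\end{proposition}

\subsection{Minimax Rates}

It remains to see what happens when Assumption \ref{a:ov} fails. Fix the cohorts, the periods, the target and the law of $(G,S)$. For $\theta\in(0,1]$, let $\mathcal P(\theta,L)$ contain the laws that satisfy Assumptions \ref{a:pt}--\ref{a:samp} and \eqref{eq:ov} with $\Y=\{0<F<1\}$, and for which $\min_{e\in\cE}v(F_e(y_0))\ge1/L$ at some $y_0\in\Y$. Put
\[
r_N(\theta)=\begin{cases}N^{-1/2},&\theta>1/2,\\ (\log\log N/N)^{1/2},&\theta=1/2,\\ N^{-\theta},&\theta<1/2.\end{cases}
\]

\begin{theorem}[Minimax Rates]\label{thm:rate}
Let Assumption \ref{a:link} hold and let $\theta\in(0,1]$.
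\begin{enumerate}[(a)]
\item For every $L$, $\sup_{\Y}|\widehat F-F|=O_p(r_N(\theta))$ uniformly over $\mathcal P(\theta,L)$.
\item For all large $L$ there is $c>0$ such that
\[
\liminf_{N\to\infty}\ \inf_{\check F}\ \sup_{\mathcal P(\theta,L)}\Prob\Big(\sup_\Y|\check F-F|\ge c\,r_N(\theta)\Big)>0,
\]
where the infimum is over all estimators.
\end{enumerate}
Both statements also hold for DTT, estimated by $\widehat F_{gt}-\widehat F$.
\end{theorem}

\noindent The chain estimator therefore adapts to $\theta$ at no cost in rate. The condition $\theta>1/2$ is exactly what uniform $\sqrt N$-estimation over these classes requires.

\section{Conclusion}\label{sec:con}

In staggered distributional DiD, the restrictions beyond those needed for identification carry substantial information. Used jointly across thresholds, they bring the limit process down to the efficiency bound. Used along chains, they extend $\sqrt N$-inference to tails that two-by-two comparisons cannot reach.

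The results are first-order, and they do not say how to choose $\lambda_N$ in a given sample. The theory asks for one more derivative of the link than DT do, and it covers the empirical bootstrap rather than all exchangeable schemes. Covariates are not treated, nor are heavy-tailed links on the whole support. Without Assumption \ref{a:nd}, the calibrated estimator still dominates DT's estimators, but it is not shown to be efficient.

\newpage
\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Proofs of results in the main text}

Write $a\lesssim b$ for $a\le Cb$ with $C$ free of $N$ and $y$. All processes are right-continuous in $y$ or determined by finitely many empirical DFs, and measurability is not discussed further.

Fix $y_0\in\Y$ and $c_0>0$ with $v(F_e(y_0))\ge c_0$ for all $e\in\cE$. On the \emph{lower half} $\{y\in\Y:y\le y_0\}$ one has $F_e\le1-c_0$, and $F$ is bounded away from one by \eqref{eq:chain} at $y_0$. There $v(F_e)\asymp F_e$ and $v(F)\asymp F$. The upper half reduces to this case on replacing each DF by its complement and $\Phi$ by $1-\Phi(-\,\cdot)$. Tail bounds are therefore proved on the lower half, with $\kappa=\kappa_0$.

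For $\delta,z\in(0,1)$,
\begin{equation}\label{eq:link}
\frac{\ell(\delta)}{\ell(z)}\le1+\log_+\frac z\delta,\qquad q(z)\lesssim\ell(\delta)^\kappa(z+\delta),\qquad |q(z)q'(z)|\lesssim\ell(\delta)^{2\kappa}(z+\delta).
\end{equation}
The first bound holds because $\ell\ge1$. For $z\le1/2$, the others follow from $q\lesssim z\ell^\kappa$, from $|qq'|\lesssim q^2/v\lesssim z\ell^{2\kappa}$, and from the first bound with $z$ and $\delta$ exchanged. For $z>1/2$, both $q$ and $qq'$ are bounded.

\subsection{Building blocks}

\begin{lemma}\label{lem:edf}
Let $\alpha\in[0,1/2)$. Uniformly over $y$ with $F_e(y)>0$, and over laws with $p_e$ bounded away from zero, $|\widehat F_e-F_e|$ is at most $O_p(1)$ times each of
\[
\text{(i) } F_e\min\{1,(NF_e)^{-\alpha}\},\qquad\text{(ii) }N^{-1/2}F_e^{\alpha},\qquad\text{(iii) }(F_e\log\log N/N)^{1/2}.
\]
\end{lemma}

\begin{proof}
These bounds are classical. Condition on the cell size $n$, which is of order $N$ with probability tending to one. Then $\widehat F_e$ is distributed as $U_n\circ F_e$, with $U_n$ the uniform empirical DF. As $U_n(z)/z$ is a non-negative reverse martingale with mean one, Doob's inequalities give
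\[
\Prob\Big(\sup_{z>0}\frac{U_n(z)}z>A\Big)\le\frac1A,\qquad \Prob\Big(\sup_{z\ge a}\Big|\frac{U_n(z)}z-1\Big|>r\Big)\le\frac1{nar^2}.
\]
For (i), use the first inequality on $z<1/n$, and sum the second over $a=2^k/n$, $r=A2^{-\alpha k}$, $k\ge0$. For (ii), sum it over $a=2^{-k}$, $r=An^{-1/2}a^{\alpha-1}$, $k\ge1$. Both sums are $O(A^{-2})$. Part (iii) follows from $\sup_{0<z<1}\sqrt n|U_n(z)-z|/\sqrt{v(z)}=O_p(\sqrt{\log\log n})$; see \cite{Ja}.
\end{proof}

The next lemma is deterministic. It replaces the delta method, which is unavailable in the tails.

\begin{lemma}\label{lem:lin}
Let Assumptions \ref{a:pt}, \ref{a:na} and \ref{a:link} hold, and let \eqref{eq:ov} hold for some $\theta\in(0,1]$.
\begin{enumerate}[(a)]
\item $|a_e|\lesssim v(F_e)^{\theta-1}$ on $\Y$.
\item Let $y$ be in the lower half and $A\ge1$. Suppose that, for all $e\in\cE$,
\begin{equation}\label{eq:good}
u_e\in\{0\}\cup[1/(AN),\,1-c_0/2],\qquad|u_e-F_e|\le AF_e\min\{1,(NF_e)^{-2/5}\}.
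\end{equation}
Then $\big|\Lambda(u)-F-\sum_ea_e(u_e-F_e)\big|\lesssim N^{-\min(\theta,2/3)}$.
\end{enumerate}
The constants depend only on $\Phi$, $\cE$, $\theta$, $L$, $c_0$ and $A$.
\end{lemma}

\begin{proof}
\textbf{Part (a):} On the lower half, $F\lesssim m^\theta$. So \eqref{eq:link} with $\delta=m$ gives $q(F)\lesssim\ell(m)^\kappa m^\theta$. Also $\sum_{J\ni e}w_J\lesssim\min(1,F_e/m)$. Therefore
\[
|a_e|F_e\lesssim m^\theta\{1+\log_+(F_e/m)\}\min(1,F_e/m)\lesssim F_e^\theta .
\]

\textbf{Part (b):} Put $\xi(z)=\min\{1,(Nz)^{-1/3}\}$, $b=\ell(1/N)^\kappa$, $\bar F=F+1/N$ and $d_e=(u_e-F_e)/q(F_e)$. The function $\xi$ is non-increasing, while $z\xi(z)$ and $z\xi(z)^2$ are increasing.

\emph{One cell.} By \eqref{eq:link} and \eqref{eq:good},
\[
b|d_e|\lesssim\min\{1,(NF_e)^{-2/5}\}\{1+\log_+(NF_e)\}\lesssim\xi(F_e).
\]
If $u_e>0$, then $u_e\asymp F_e$. Indeed $u_e\le(1+A)F_e$, and either $u_e\ge F_e/2$ or $F_e\le(2A)^{5/2}/N\lesssim u_e$. Between $u_e$ and $F_e$ one then has $|(1/q)'|\lesssim1/(F_eq(F_e))$. Hence
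\[
|\Phi^{-1}(u_e)-\Phi^{-1}(F_e)-d_e|\lesssim|d_e|\,|u_e/F_e-1|\lesssim\xi(F_e)^2/b .
\]

\emph{One chain.} Let $\Gamma_J=q(F)\sum_e\sigma_{Je}d_e$. Since $q(F)\lesssim b\bar F$ and $F_e\ge m_J$ on $J$, every chain has $|\Gamma_J|\lesssim\bar F\xi(m_J)$.

Suppose $m_J(u)>0$, and write $\sum_{e\in J}\sigma_{Je}\Phi^{-1}(u_e)=x+\Delta_J$ with $x=\Phi^{-1}(F)$. By \eqref{eq:chain} and the previous step, $|\Delta_J|\lesssim\xi(m_J)/b$ and $|\Delta_J-\sum_e\sigma_{Je}d_e|\lesssim\xi(m_J)^2/b$. The function $f(s)=\Phi(x+s)$ has $f'=q(f)\lesssim b(f+1/N)$. By Gr\"onwall's inequality, $f(s)+1/N\lesssim\bar F$ for $|s|\le|\Delta_J|$. There $|f''|=|q(f)q'(f)|\lesssim b^2\bar F$, so Taylor's theorem gives
\[
|\Phi(x+\Delta_J)-F-\Gamma_J|\lesssim\bar F\xi(m_J)^2 .
\]

\emph{The weights.} Since $|v(u_e)-v(F_e)|\lesssim v(F_e)\xi(F_e)$, one has $|m_J(u)-m_J|\lesssim m_J\xi(m_J)$. With $M=\sum_Jm_J$, it follows that $|M(u)-M|\lesssim m\xi(m)$.

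Suppose $m(u)>0$. Then $M(u)\gtrsim m$. This follows from the last bound if $\xi(m)$ is below a small constant, and from $M(u)\gtrsim1/N\gtrsim m$ otherwise. Hence $w_J(u)\lesssim m_J/m$ and $|w_J(u)-w_J|\lesssim(m_J/m)\xi(m_J)$. As $\sum_ea_e(u_e-F_e)=\sum_Jw_J\Gamma_J$, the remainder in (b) is
\[
\Big|\sum_{J:\,m_J(u)>0}w_J(u)\{\Phi(x+\Delta_J)-F-\Gamma_J\}+\sum_J\{w_J(u)-w_J\}\Gamma_J\Big|\lesssim\bar F\sum_J\frac{m_J}m\xi(m_J)^2\lesssim\bar F\xi(m)^2 .
\]
Suppose instead $m(u)=0$. Then $\xi(m)\gtrsim1$, and $\Lambda(u)=0$ because no $u_e$ equals one. The remainder is at most $F+\max_J|\Gamma_J|\lesssim\bar F\xi(m)^2$ again.

Finally, $\bar F\xi(m)^2\lesssim m^\theta\min\{1,(Nm)^{-2/3}\}+1/N\lesssim N^{-\min(\theta,2/3)}$.
\end{proof}

The last building block uses two results from \cite{VW}.
\begin{enumerate}
\item[(E1)] (Theorems 2.5.2, 2.6.7 and 2.14.1.) A pointwise measurable VC-subgraph class $\cF$ with envelope $\bar f\in L^2(P)$ is Donsker and has polynomial $L^2(P)$ covering numbers. For bounded $k$, $\E\sup_{\cF}|\GG_N(fk)|^2\le C\|k\|_\infty^2P\bar f^2$, where $C$ depends only on the VC index.
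\item[(E2)] (Theorem 2.2.4.) Suppose separable processes $X_N$ on a class with polynomial $L^2(P)$ covering numbers satisfy $\Prob(|X_Nf-X_Nf'|>z\|f-f'\|_2)\le Ce^{-z/C}$ for a fixed $C$. Then they are asymptotically equicontinuous for $\|\cdot\|_2$.
\end{enumerate}

Define $\mathsf A:\mathcal H\to L^2(P)$ by $\mathsf Ab=\langle\rho,b\rangle$. Then $\mathsf A^*f=P(f\rho)$ and $K:=P(\rho\otimes\rho)=\mathsf A^*\mathsf A$. Put $\Pi_\lambda=\mathsf A(K+\lambda)^{-1}\mathsf A^*$.

\begin{lemma}\label{lem:cal}
Let Assumptions \ref{a:pt}--\ref{a:link} hold, let $\lambda$ be as in Theorem \ref{thm:clt}, and let $\cF$ be a class of mean-zero functions as in (E1). Then
\begin{enumerate}[(a)]
\item $\max_j|\omega_j-1|=o_p(N^{-2/5})$;
\item $\sup_\cF\big|N^{-1/2}\sum_j\omega_jf(W_j)-\GG_N(f-\Pi_\lambda f)\big|=o_p(1)$; and
\item $\GG_N(f-\Pi_\lambda f)$ equals $\GG_Nf^\perp+o_p(1)$ for each $f$, and converges weakly in $\ell^\infty(\cF)$ to a tight version of $\GG f^\perp$.
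\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Parts (a) and (b):} Assumption \ref{a:link} gives $|\Phi^{-1}|\lesssim\ell(v)$, $|(\Phi^{-1})'|\lesssim1/v$ and $|(\Phi^{-1})''|\lesssim1/v^2$. So $\zeta_R$ is twice continuously differentiable on the closed cube, and $\|\rho\|$ is bounded. The empirical DFs and frequencies are uniformly $\sqrt N$-consistent. By Taylor's theorem and \eqref{eq:restr}, both $\sup_W\|\widehat\rho-\rho\|$ and $\|\sqrt N\widehat Z-\GG_N\rho\|$ are $O_p(N^{-1/2})$. Second moments, in $\mathcal H$ and in the Hilbert--Schmidt norm, then give $\|\GG_N\rho\|=O_p(1)$ and $\|\widehat K-K\|=O_p(N^{-1/2})$.

Put $\widehat b=(\widehat K+\lambda)^{-1}\sqrt N\widehat Z$ and $b=(K+\lambda)^{-1}\GG_N\rho$. Then $\|\widehat b\|=O_p(\lambda^{-1})$ and, by the resolvent identity, $\|\widehat b-b\|=O_p(N^{-1/2}\lambda^{-2})$. Part (a) follows, since $\omega_j-1=-N^{-1/2}\langle\widehat\rho(W_j),\widehat b\rangle$.

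Apply (E1) to each coordinate of $\rho$ and integrate over $\mu$. This gives $\E\sup_\cF\|\GG_N(f\rho)\|^2\lesssim1$, and hence $\sup_\cF\|\Prob_N(f\widehat\rho)-P(f\rho)\|=O_p(N^{-1/2})$. So, uniformly over $\cF$,
\[
N^{-1/2}\sum_j\omega_jf(W_j)=\GG_Nf-\langle\Prob_N(f\widehat\rho),\widehat b\rangle=\GG_Nf-\langle\mathsf A^*f,b\rangle+O_p(N^{-1/2}\lambda^{-2}).
\]
As $\langle\mathsf A^*f,b\rangle=\GG_N\Pi_\lambda f$, this is (b).

\textbf{Part (c):} The closure of the range of $\mathsf A$ is $\cR$. Indeed, $y\mapsto P(f\rho_{R,y})$ is right-continuous, so by the choice of $\mu$ it vanishes $\mu$-a.e. only if it vanishes on all of $\Y$. Thus $\ker\mathsf A^*=\cR^\perp$. The spectral theorem now gives
\begin{equation}\label{eq:spec}
\|\Pi_\lambda f-\Pi f\|_2\to0,\qquad\|\Pi_\lambda f\|_2\le\|f\|_2,\qquad\|(K+\lambda)^{-1}\mathsf A^*f\|\le\frac{\|f\|_2}{2\sqrt\lambda}.
\end{equation}
The first statement yields the pointwise expansion and finite-dimensional convergence.

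The third statement gives $\|\Pi_\lambda f\|_\infty\lesssim\lambda^{-1/2}\|f\|_2$. By linearity and Bernstein's inequality,
\begin{equation}\label{eq:bern}
\Prob\big(|\GG_N\Pi_\lambda(f-f')|>z\|f-f'\|_2\big)\le2\exp\Big(-\frac{z^2}{2+Cz(N\lambda)^{-1/2}}\Big).
\end{equation}
Since $N\lambda\ge1$ eventually, (E2) shows that $f\mapsto\GG_N\Pi_\lambda f$ is asymptotically equicontinuous. So is $f\mapsto\GG_Nf$, by (E1), and $\cF$ is totally bounded. This proves (c). Note that the projected class $\Pi\cF$ is never required to be Donsker.
\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}

Let $\cF$ consist of $a_e(y)\psi_{e,y}$ for $e\in\cE$, $y\in\Y$, and $\psi_{gt,y}$ for $y\in\mathbb R$. It lies in a finite union of classes $\{D_e(\alpha\ind{Y_e\le y}+\alpha'):\alpha,\alpha',y\in\mathbb R\}$, so it is VC-subgraph. It is pointwise measurable by right-continuity. In cell $e$, represent $Y_e=F_e^\leftarrow(U)$ with $U$ uniform. Lemma \ref{lem:lin}(a) gives
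\[
|a_e\psi_{e,y}|\lesssim v(F_e)^{\theta-1}\big|\ind{U\le F_e}-F_e\big|\le U^{\theta-1}+(1-U)^{\theta-1}.
\]
This is square integrable because $\theta>1/2$. Hence Lemma \ref{lem:cal} applies to $\cF$.

By Lemma \ref{lem:cal}(a), $\widetilde F_e=\widehat F_e\{1+o_p(N^{-2/5})\}$ uniformly in $y$, and the same holds for the complements. Combine this with Lemma \ref{lem:edf}(i) for $\alpha=2/5$. For large $A$, the vector $u=\widetilde{\mathbf F}(y)$ then satisfies \eqref{eq:good} on the whole lower half with probability arbitrarily close to one. The upper half is symmetric. By Lemma \ref{lem:lin}(b), uniformly on $\Y$,
\begin{equation}\label{eq:exp}
\sqrt N(\widetilde F-F)(y)=\sum_{e\in\cE}\frac{p_e}{\widetilde p_e}\,N^{-1/2}\sum_j\omega_j\,a_e(y)\psi_{e,y}(W_j)+o_p(1),
\end{equation}
where $\widetilde p_e=N^{-1}\sum_j\omega_jD_{je}=p_e+o_p(1)$. Likewise, $\sqrt N(\widetilde F_{gt}-F_{gt})(y)$ equals $(p_{gt}/\widetilde p_{gt})N^{-1/2}\sum_j\omega_j\psi_{gt,y}(W_j)$. All claims follow from Lemma \ref{lem:cal}(b)--(c) and the continuous mapping theorem. For several targets, take the union of their classes. \qed

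\subsection{Proof of Corollary \ref{cor:dom}}

DT normalise a cell DF by $\widehat\pi_\nu\widehat p_h$. By the proof of their Lemma 1, its influence function is $\psi_{e,y}+F_e(y)\rho_{h\nu}/p_e$, which equals $\psi_{e,y}$ modulo $\cR$.

The cells $(\infty,\nu)$ and $(h,0)$ form a spanning tree of $\cE$ whose fundamental cycles are the rectangles. So, for any two chains, $\sigma_J-\sigma_{J'}$ is a linear combination of signed rectangles. On $\Y$, $\rho_{R,y}$ is a positive multiple of the signed sum of $\psi_{e,y}/q(F_e)$ over $R$. Hence the influence functions $q(F)\sum_e\sigma_{Je}\psi_{e,y}/q(F_e)$ of all chains agree modulo $\cR$.

Each of DT's influence functions is therefore the one in Theorem \ref{thm:clt} plus an element of $\cR$, and those of their test contrasts lie in $\cR$. All the processes are asymptotically tight and pointwise asymptotically linear, so they converge jointly to a Gaussian limit. Orthogonality gives independence. \qed

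\subsection{Proof of Theorem \ref{thm:boot}}

Let $\GG_N^*=\sqrt N(\Prob_N^*-\Prob_N)$, and take orders in probability jointly over the data and the resampling. The bounds in Lemma \ref{lem:edf}(i) and in the proof of Lemma \ref{lem:cal}(a)--(b) come from inequalities that are distribution-free or involve only the second moment of an envelope. Apply each once under $P$ and once, conditionally, under $\Prob_N$.

For Lemma \ref{lem:edf}(i), the two applications combine because $k(z)=z\min\{1,(Nz)^{-2/5}\}$ is increasing, $k(Cz)\le Ck(z)$ for $C\ge1$, and $\widehat F_e\le O_p(1)F_e$. The other bounds combine by the triangle inequality. So \eqref{eq:good}, \eqref{eq:exp} and Lemma \ref{lem:cal}(a)--(b) hold for the starred quantities, centred at the true values, with $\GG_N+\GG_N^*$ in place of $\GG_N$.

It now suffices to show that $\GG_N^*(f-\Pi_\lambda f)$ converges conditionally to $\GG f^\perp$ in $\ell^\infty(\cF)$. Once that is known, subtracting \eqref{eq:exp} from its starred version gives $\sqrt N(\widetilde F^*-\widetilde F)(y)=\GG_N^*(\Psi_y-\Pi_\lambda\Psi_y)+o_p(1)$ uniformly, and similarly for $\widetilde F_{gt}^*$.

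For fixed $f$, $\E\{\GG_N^*(\Pi_\lambda f-\Pi f)\}^2\le\|\Pi_\lambda f-\Pi f\|_2^2\to0$. The bootstrap central limit theorem then gives the marginals. By \eqref{eq:spec}, simultaneously for all $f\in L^2(P)$,
\[
\Prob_N(\Pi_\lambda f)^2\le\|f\|_2^2\Big(1+\frac{\|\Prob_N(\rho\otimes\rho)-K\|}{4\lambda}\Big)\le2\|f\|_2^2
\]
with probability tending to one. On that event \eqref{eq:bern} holds conditionally for $\GG_N^*$, with other constants, and (E2) gives equicontinuity of $\GG_N^*\Pi_\lambda f$. Equicontinuity of $\GG_N^*f$ holds because the bootstrap is consistent over Donsker classes \cite[Theorem 3.6.1]{VW}. \qed

\subsection{Proof of Theorem \ref{thm:eff}}

The proof uses a standard reformulation of scores. A path has score $\eta$ if and only if
\begin{equation}\label{eq:tv}
P_\varepsilon=(1+\varepsilon\eta_\varepsilon)P+o(\varepsilon^2)\ \text{ in total variation, with }P\eta_\varepsilon=0\text{ and }\|\eta_\varepsilon-\eta\|_2\to0 .
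\end{equation}
For sufficiency, the negative part of $1+\varepsilon\eta_\varepsilon$ has integral at most $\varepsilon^2P[\eta_\varepsilon^2\ind{|\eta_\varepsilon|>1/\varepsilon}]=o(\varepsilon^2)$. The squared Hellinger distance is bounded by the total variation norm. Finally, $\{(1+\varepsilon\eta_\varepsilon)_+^{1/2}-1\}/\varepsilon$ is bounded by $|\eta_\varepsilon|$ and so tends to $\eta/2$ in $L^2$. For necessity, the singular part of $P_\varepsilon$ has mass $o(\varepsilon^2)$. With $k=(\sqrt{dP_\varepsilon/dP}-1)/\varepsilon$, take $\eta_\varepsilon$ to be $(2k+\varepsilon k^2)\ind{\varepsilon|k|\le1}$, centred.

\paragraph{Part (a):} Differentiating \eqref{eq:restr} along a path in $\mathcal M$ shows that its score is orthogonal to $\cR$. Conversely, let $P\eta=0$ and $\eta\perp\cR$. A path in $\mathcal M$ with score $\eta$ is built in four steps.

\medskip\noindent\textbf{Step 1: the direction on the index scale.} For $e\in\cE$ define
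\[
\eta_e(y)=\E[\eta\mid Y_e=y,D_e=1]-\E[\eta\mid D_e=1],\qquad H_e(z)=\int_0^z\eta_e\circ F_e^\leftarrow,\qquad\chi_e=H_e/q .
\]
On $\Y$ put $\dot x_e(y)=\chi_e(F_e(y))=P(\eta\psi_{e,y})/q(F_e(y))$. As $\eta\perp\rho_{R,y}$, the signed sum of $\dot x_e(y)$ over each rectangle is zero. So $\dot x_{h\nu}=\dot x_{h0}+\dot x_{\infty\nu}-\dot x_{\infty0}$ on $\cE$. Use this formula to define $\dot x_c$ for treated cells $c$, and put $x_c=\Phi^{-1}(F_c^0)$.

Choose intervals $[y_n^-,y_n^+]$ that contain $y_0$ and increase to $\Y$, and let $\Y^\circ=\bigcup_n(y_n^-,y_n^+]$. On $\Y^\circ$, the Stieltjes measure $d\dot x_e$ is the image of $\chi_e'(z)\,dz$ under $F_e^\leftarrow$, so $d\dot x_e\ll dF_e$. By Assumption \ref{a:nd}(b), $d\dot x_c=k_c\,dx_c$ on $\Y^\circ$ for some finite Borel function $k_c$.

\medskip\noindent\textbf{Step 2: truncation on a set common to all cells.} Let
\[
A_n=\Big\{y\in(y_n^-,y_n^+]:\max_{e\in\cE}|\eta_e(y)|\le n,\ \max_c|k_c(y)|\le n\Big\}.
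\]
Let $B_{en}$ contain the points $z$ with $F_e^\leftarrow(z)\in A_n$, together with the points $z\in[1/n,1-1/n]$ for which $F_e^\leftarrow(z)\notin\Y^\circ$ and $|\eta_e(F_e^\leftarrow(z))|\le n$. These sets increase to $(0,1)$, and each has compact closure in $(0,1)$.

With $z_0=F_e(y_0)$, define $\chi_{en}(z)=\chi_e(z_0)+\int_{z_0}^z\chi_e'\mathbf 1_{B_{en}}$. This function is Lipschitz, and constant near $0$ and near $1$. On $\Y$,
\[
\chi_{en}(F_e(y))=\dot x_{en}(y):=\dot x_e(y_0)+\int_{y_0}^y\mathbf 1_{A_n}\,d\dot x_e .
\]
Define $\dot x_{cn}$ for treated cells by the same formula. Because $A_n$ does not depend on the cell, the truncated array is still additive in cohort and period.

The claim is that $(q\chi_{en})'\to H_e'$ in $L^2(0,1)$. Since $H_e(0)=H_e(1)=0$, Hardy's inequality gives $H_e/v\in L^2$. So $q\chi_e'=H_e'-H_eq'/q\in L^2$. Thus $\Delta=\chi_e-\chi_{en}$ has $\|q\Delta'\|_2\to0$ and $\Delta(z_0)=0$. For $z<z_0$, Assumption \ref{a:link} and \eqref{eq:link} give
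\[
|q'(z)\Delta(z)|\lesssim\int_z^{z_0}\frac{\ell(z)^\kappa}{\ell(s)^\kappa}\,|q\Delta'|(s)\,\frac{ds}s\le\int_1^\infty(1+\log r)\,|q\Delta'|(zr)\,\ind{zr\le z_0}\,\frac{dr}r .
\]
By Minkowski's inequality, the $L^2(dz)$ norm of the right side is at most $\|q\Delta'\|_2\int_1^\infty(1+\log r)r^{-3/2}dr$. The range $z>z_0$ is symmetric. Hence $\|(q\Delta)'\|_2\to0$, which is the claim.

\medskip\noindent\textbf{Step 3: paths of marginals.} Fix $n$. For small $\varepsilon$, the map $Q_\varepsilon(z)=\Phi(\Phi^{-1}(z)+\varepsilon\chi_{en}(z))$ is a continuous DF on $[0,1]$. Give cell $e\in\cE$ the DF $Q_\varepsilon\circ F_e$. Give a treated cell $c$ the counterfactual $\Phi(x_c+\varepsilon\dot x_{cn})$, which is a DF when $\varepsilon n\le1$. These DFs satisfy Assumption \ref{a:pt} exactly.

On the index scale, with $\bar\chi=\chi_{en}\circ\Phi$, the law $Q_\varepsilon$ has density $\phi(x+\varepsilon\bar\chi(x))(1+\varepsilon\bar\chi'(x))$. Its square root is continuously differentiable in $\varepsilon$. Its Fisher information is continuous in $\varepsilon$, because $\bar\chi$ is Lipschitz, is constant on each side of a compact interval, and $\int\phi'^2/\phi=\int_0^1q'^2<\infty$. These two properties imply that $Q_\varepsilon$ has score $(q\chi_{en})'$ \cite[Lemma 7.6]{vdV}.

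Passing to a statistic replaces a score by its conditional expectation \cite{LY}. So $Q_\varepsilon\circ F_e$ has score $\E[(q\chi_{en})'(U)\mid F_e^\leftarrow(U)]$, which tends to $\eta_e$ in $L^2(F_e)$ by Step 2. Now let $n=n(\varepsilon)\to\infty$ slowly enough. This gives DFs $F_{e,\varepsilon}$ and $F^0_{c,\varepsilon}$ that satisfy Assumption \ref{a:pt}, and $F_{e,\varepsilon}$ has score $\eta_e$. By \eqref{eq:tv},
\[
F_{e,\varepsilon}=(1+\varepsilon\eta_{e,\varepsilon})F_e+o(\varepsilon^2),\qquad\textstyle\int\eta_{e,\varepsilon}\,dF_e=0,\qquad\eta_{e,\varepsilon}\to\eta_e\text{ in }L^2(F_e).
\]

\medskip\noindent\textbf{Step 4: the joint law.} Write $\E[\eta\mid G,S]=\eta_G+\eta_S$ with $\eta_G=\E[\eta\mid G]$, and put $\bar\eta_\varepsilon=\eta+\varepsilon\eta_G\eta_S$. Under the signed measure $(1+\varepsilon\bar\eta_\varepsilon)P$, the pair $(G,S)$ has density $(1+\varepsilon\eta_G)(1+\varepsilon\eta_S)$. The probability that $S_\nu=1$ given $G=h$ is therefore $\pi_\nu+\varepsilon\E[S_\nu\eta_S\mid G=h]$. This does not depend on $h$, because
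\[
0=P(\eta\rho_{h\nu})=p_h\big(\E[S_\nu\eta_S\mid G=h]-\E[S_\nu\eta_S]\big).
\]
Let $p_{e,\varepsilon}$ be the resulting cell probabilities. The gap between the desired and the actual marginal in cell $e\in\cE$ is measured by
\[
\Delta_{e,\varepsilon}=\varepsilon^{-1}\Big\{\frac{p_{e,\varepsilon}}{p_e}(1+\varepsilon\eta_{e,\varepsilon})-1\Big\}-\E[\bar\eta_\varepsilon\mid Y_e=\cdot\,,D_e=1].
\]
It has mean zero under $F_e$ and tends to zero in $L^2(F_e)$.

Let $\mathsf M$ map $\{k\in L^2(P):\E[k\mid G,S]=0\}$ into the product of the mean-zero subspaces of $L^2(F_e)$, $e\in\cE$, by $(\mathsf Mk)_e=\E[k\mid Y_e,D_e=1]$. Its adjoint sends $(f_e)$ to $\sum_eD_ef_e(Y_e)/p_e$ minus the conditional mean of that sum given $(G,S)$. By Assumption \ref{a:nd}(c), the adjoint is bounded below. So $\mathsf M$ has the bounded right inverse $\mathsf M^*(\mathsf M\mathsf M^*)^{-1}$. Applying it to $(\Delta_{e,\varepsilon})_e$ gives functions $k_\varepsilon\to0$ in $L^2(P)$.

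The signed measure $(1+\varepsilon\bar\eta_\varepsilon+\varepsilon k_\varepsilon)P$ has the law of $(G,S)$ found above. Its untreated marginals are within $o(\varepsilon^2)$ of $F_{e,\varepsilon}$, and its negative part has mass $o(\varepsilon^2)$. Two repairs finish the construction. First, remove the negative part and rescale within each of the finitely many values of $(G,S)$, so as to restore their law. Second, for each $e\in\cE$, pass the outcome observed in cell $e$ through the kernel of a maximal coupling between its current marginal and $F_{e,\varepsilon}$. This leaves the other marginals and the law of $(G,S)$ unchanged. Each repair moves mass $o(\varepsilon^2)$. By \eqref{eq:tv}, the resulting law $P_\varepsilon$ has score $\eta$, and its untreated marginals are exactly $F_{e,\varepsilon}$.

To see that $P_\varepsilon\in\mathcal M$, complete the data as follows. Draw each unobserved realised outcome independently from the marginal of its cell. In treated cells, draw $Y_\nu(0)$ independently from $F^0_{c,\varepsilon}$. In untreated cells, set $Y_\nu(0)=Y_\nu(1)=Y_\nu$. Assumptions \ref{a:pt}--\ref{a:samp} then hold.

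\paragraph{Parts (b) and (c):} By \eqref{eq:chain}, the derivatives of $F_{gt}(y)$ and $F(y)$ along a path in $\mathcal M$ with score $\eta$ are $P(\eta\psi_{gt,y})$ and $P(\eta\Psi_y)$. By (a), the tangent set is a closed linear space, and the projections of these gradients onto it are $\psi_{gt,y}^\perp$ and $\Psi_y^\perp$.

For a differentiable finite-dimensional parameter and a linear tangent set, the limit of any regular estimator is the Gaussian law of the projected gradient convolved with some measure. An estimator whose influence function is the projected gradient is regular. These facts are Theorem 25.20 and Lemma 25.23 of \cite{vdV}, and they give (b) and the first claim of (c).

Anderson's lemma then gives $\Prob(\|\mathbb Z\|_\infty\le z)\le\Prob(\max_{y\in B}|\mathbb H(y)|\le z)$ for every finite $B\subseteq\Y$. Let $B$ increase to a countable set that determines the supremum of the tight process $\mathbb H$. \qed

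\subsection{Proof of Proposition \ref{prop:gain}}

\paragraph{Part (a):} Here $q=v$. For $\nu\in\{-1,0\}$ let
\[
B_{\nu,y}=\psi_{(1,\nu),y}/v(F_{1\nu}(y))-\psi_{(\infty,\nu),y}/v(F_{\infty\nu}(y)).
\]
The restriction at $y$ has influence function proportional to $B_{0,y}-B_{-1,y}$. In repeated cross-sections, the functions $\psi_{e,y}$ of different cells are orthogonal to each other and to every $\rho_{h\nu}$. After projecting out the restriction at $y$ alone, the pre-treatment part of $\Psi_y$ is therefore a positive multiple of $\sum_\nu B_{\nu,y}/PB_{\nu,y}^2$. It suffices to show that this sum is correlated with $B_{0,y'}-B_{-1,y'}$ for some $y'\in\Y$.

For $y'<y$, $P(\psi_{e,y}\psi_{e,y'})=F_e(y')(1-F_e(y))/p_e$. As all $F_e(y')\to0$,
\[
\frac{P(B_{\nu,y}B_{\nu,y'})}{PB_{\nu,y}^2}\to\frac{\sum_h\{p_hF_{h\nu}(y)\}^{-1}}{\sum_h\{p_hF_{h\nu}(y)\}^{-1}+\sum_h\{p_h(1-F_{h\nu}(y))\}^{-1}} .
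\]
The limit is strictly decreasing in $\gamma_\nu(y)$. Since $\gamma_{-1}(y)\neq\gamma_0(y)$, it differs between the two periods, and the covariance is eventually non-zero.

\paragraph{Part (b):} Let outcomes be independent of the cohort, with no treatment effect, and let $Y_{-1}$ be uniform on $\{0,1,2\}$. With probability $1-\delta$, set $Y_{\nu+1}=Y_\nu+1$ modulo $3$ for $\nu=-1,0$. With probability $\delta$, draw the three outcomes independently. All cell DFs coincide, and the independent component gives Assumption \ref{a:nd}(c).

Put $I_\nu=\ind{Y_\nu=0}$ and $I'_\nu=\ind{Y_\nu=2}$. Let $\varsigma=2$ in the treated cohort and $\varsigma=-2$ otherwise. The restrictions at thresholds $0$ and $1$ have influence functions proportional to $\varsigma(I_0-I_{-1})$ and $\varsigma(I_0'-I_{-1}')$, and every $\rho_{h\nu}$ is zero. Modulo the first restriction, the influence function for $\DTT(0)$ is $\varsigma(I_1-I_0)$. The $I_\nu$ are exchangeable, so
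\[
V(0,\{0\})=4\,\E\{I_1-(I_0+I_{-1})/2\}^2=4\{(1-\delta)/2+\delta/3\}.
\]
In the cyclic component, $I_1=I_0'$ and $I_0=I_{-1}'$. Hence
\[
V(0,\Y)\le4\,\E(I_1-I_0-I_0'+I'_{-1})^2=4\delta\cdot3\cdot\tfrac29 . \tag*{\qed}
\]

\subsection{Proof of Theorem \ref{thm:rate}}

\paragraph{Part (a):} Take $c_0=1/L$. By Lemma \ref{lem:edf}(i) and Lemma \ref{lem:lin}, uniformly over the lower half and over $\mathcal P(\theta,L)$,
\[
|\widehat F-F|\le C\sum_{e\in\cE}F_e^{\theta-1}|\widehat F_e-F_e|+O_p(N^{-\min(\theta,2/3)}).
\]
Apply Lemma \ref{lem:edf} to the sum. Use (i) with $\alpha=\theta$ if $\theta<1/2$, (iii) if $\theta=1/2$, and (ii) with $\alpha=1-\theta$ if $\theta>1/2$. The upper half is symmetric. For DTT, add $\sup|\widehat F_{gt}-F_{gt}|=O_p(N^{-1/2})$.

\paragraph{Part (b):} Let outcomes lie in $(0,1)$. Given $G$, let them be independent across periods and independent of $S$. Treated outcomes are uniform under all the laws below, so estimating DTT is equivalent to estimating $F$.

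The base law has $\beta_h=0$ for all $h$, $\gamma_t(y)=\Phi^{-1}(y^\theta)$, and $\gamma_\nu(y)=\Phi^{-1}(y)$ for $\nu\ne t$. Let $\varphi(z)=(1/2-|z-3/2|)_+$. For $a\le1/4$ and $\delta\le\delta_0$, the alternative $(a,\delta)$ changes only $\beta_g$, to
\[
\beta_g(y)=\Phi^{-1}\big(y+\delta a\varphi(y/a)\big)-\Phi^{-1}(y).
\]

\emph{Membership.} The function $\beta_g$ vanishes outside $[a,2a]$, and $|\beta_g'|\lesssim\delta/q(a)$ by Assumption \ref{a:link}. On that interval $q(y^\theta)\asymp a^{\theta-1}q(a)$, so $\gamma_t'\asymp1/q(a)$. For a small $\delta_0$ that does not depend on $a$, all indices are therefore increasing and define DFs. By monotonicity, $F(y)\asymp y^\theta$ and $v(F)\lesssim y^\theta(1-y)$. The chain $(g,0),(\infty,0),(\infty,t)$ gives $m\gtrsim v(y)$. So all these laws lie in $\mathcal P(\theta,L)$ for large $L$, with $y_0=1/2$.

\emph{Separation and divergence.} At $y=3a/2$, $\beta_g\asymp\delta a/q(a)$, so $F$ differs from its base value by an amount of order $\delta a^\theta$. In the observed data, only the pre-treatment outcomes of cohort $g$ change. Their density becomes $1+\delta\varphi'(y/a)$, whose $\chi^2$ divergence from the uniform is $\delta^2a$. The Kullback--Leibler divergence of the sample from the base law is thus $\lesssim N\delta^2a$.

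Two testing bounds now apply \cite[Theorems 2.2 and 2.5]{Ts}. Suppose that the parameters of a finite family of laws are pairwise $2r$ apart. Then every estimator errs by at least $r$ under one of them, with probability bounded away from zero, in either of two cases. The first is two laws at bounded divergence. The second is a base law and $n\ge2$ alternatives, each at divergence at most $(\log n)/10$ from the base.

For $\theta>1/2$, use the single alternative $(a,\delta)=(1/4,N^{-1/2})$. For $\theta<1/2$, use $(1/N,\delta_0)$. For $\theta=1/2$, let $n=\lfloor(\log_2N)/2\rfloor$ and use
\[
a_k=2^{-k-1},\qquad\delta_k=c\,\{\log n/(Na_k)\}^{1/2},\qquad k=1,\dots,n,
\]
with $c$ small. Then $\max_k\delta_k\to0$, and each divergence is at most $(\log n)/10$. The perturbations have disjoint interiors of support, so the separation is of order $(\log n/N)^{1/2}\asymp r_N(1/2)$. \qed

\end{document}
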